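\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\rank}{rank}

\title{Rectangle Covers and Three-Dimensional Optimal Transport\\ in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

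\begin{document}
\maketitle

\begin{abstract}
We study the computation of Wasserstein distances between weighted point
clouds in $\R^3$. For $n$ points with polynomially bounded integer
coordinates and masses, and for every fixed $\eps>0$, we compute an
exactly optimal plan for the squared Euclidean cost in deterministic time
$O(n^{1+\eps})$. For the Euclidean cost, the same time suffices for any
inverse-polynomial accuracy. Both results rest on a structural theorem:
a nonnegative matrix of rank at most five with polynomially bounded
integer factors is approximated entrywise, within a constant factor, by
a family of rectangles of almost-linear total size. The theorem extends
to the rank-six matrices that arise from Euclidean distances. Its proof
passes to a limiting measure on the zeros of the matrix and bounds a
conditional entropy by means of a three-point inequality. In dimension
four, we show that such rectangle families need not exist and that exact
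quadratic transport is at least as hard as Hopcroft's point--line
incidence problem.
\end{abstract}

\section{Introduction}
Optimal transport compares two probability distributions through the
least cost of moving one onto the other. The resulting Wasserstein
distances serve as losses and evaluation criteria throughout machine
learning \citep{peyre2019}. Three-dimensional data are a central case.
The earth mover's distance is used both to train networks that predict
point clouds \citep{fan2017} and to evaluate generative models of shapes
\citep{achlioptas2018}.

Two clouds with $n$ points in total are described by $O(n)$ numbers,
whereas their transport problem can have order $n^2$ variables. General
minimum-cost flow algorithms solve it in time $n^{2+o(1)}$
\citep{chen2022,brand2023}. Geometric approximation schemes are nearly
linear in $n$, but polynomial in the inverse accuracy \citep{foxlu2023}.
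Whether geometry also permits exact or high-precision transport in
almost-linear time is a long-standing question, studied since the work of
\citet{vaidya1989}. See \citet{raghvendra2025} for a recent account.
In three dimensions, the bounds known to us for exact quadratic transport
are $n^{11/6+\eps}$ for unit masses and $n^{4/3+o(1)}$ when the points
fill a regular grid. Even the closest pair between two clouds has resisted
improvement of the exponent $4/3$ obtained by \citet{aesw1991}.
Section \ref{sec:related} gives the details of these comparisons.

Our approach starts from the reduced costs of a feasible dual solution.
For the quadratic cost and potentials $f,g$, these are
\[
 S_{ij}=|x_i-y_j|^2-f_i-g_j\geq0 .
\]
Suppose that every entry is known within a constant factor. Solving the
transport problem for the approximate entries then removes a constant
fraction of the duality gap, and logarithmically many rounds give an exact
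solution. The difficulty is to describe the approximation concisely.
Small entries of $S$ come from cancellation between distances and
potentials, so a decomposition by distance does not locate them.
We use only two facts: $S$ is nonnegative, and in dimension three its rank
is at most five.

\smallskip\noindent
The paper makes three contributions.
\begin{itemize}
\item \textit{Almost-linear transport in three dimensions.}
For coordinates in $\{0,\ldots,\Delta\}$ and total mass $M$, we compute
an optimal plan for the Wasserstein-2 ($W_2$) distance in time
\[
 O\bigl(n^{1+\eps}\Delta^{\eps}\log^{O(1)}M\bigr).
\]
For the Wasserstein-1 ($W_1$) distance with additive error $\xi$, the same
bound holds with $\Delta/\xi$ in place of $\Delta$
(Theorem \ref{thm:main}). The points may be arbitrary, and the
algorithms are deterministic.

\item \textit{Rectangle covers of nonnegative low-rank matrices.}
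We construct constant-factor approximations of almost-linear size for
nonnegative matrices of rank at most five, and for rank-six matrices whose
factors lie on a dual pair of quadrics of signature $(4,2)$
(Theorem \ref{thm:cover}). The second family is needed for $W_1$.

\item \textit{Obstructions in dimension four.}
The cover theorem fails for quadratic reduced costs in $\R^4$. Moreover,
an almost-linear algorithm for exact $W_2$ plans in $\R^4$ would give one
for Hopcroft's problem (Theorem \ref{thm:four}). Unless that problem has
such an algorithm, three is the largest dimension in which our guarantee
for $W_2$ can hold.
\end{itemize}

The constants depend on $\eps$ through a compactness argument and are not
explicit. Our results therefore concern the exponent of the running time
and do not provide a practical solver.

Section \ref{sec:model} introduces the transport problem and the relevant
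matrices, and Section \ref{sec:main} states the running-time guarantee.
The cover theorem is proved in Section \ref{sec:cover} and combined with
minimum-cost flow in Section \ref{sec:flow}. Section \ref{sec:four}
treats dimension four.

\section{Model and reduced costs}\label{sec:model}
We write $|\cdot|$ for Euclidean norms and cardinalities, and $\|\cdot\|$
for the operator norm. The orthogonal projector onto a subspace $T$ is
$\Pi_T$, and $\|T-T'\|$ means $\|\Pi_T-\Pi_{T'}\|$. For a symmetric matrix
$q$, let $q[u]=u^\top qu$. A \emph{rectangle} is a product $A\times B$
with nonempty sides. The size of a finite rectangle is $|A|+|B|$.
Running times refer to a word RAM with words of logarithmic length.
Implied constants may depend on $\eps$ and on nothing else, unless
stated otherwise.

\begin{assumption}[Input]\label{ass:input}
The points $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$ belong to
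$\{0,\ldots,\Delta\}^3$, where $\Delta\geq2$ and $|I|+|J|=n$. They carry
positive integer masses with $\sum_ia_i=\sum_jb_j=M\geq2$.
\end{assumption}

\subsection{Plans and potentials}
A plan is a nonnegative matrix $P$ with row sums $a_i$ and column sums
$b_j$, represented by its nonzero entries. For $p\in\{1,2\}$, set
\[
 C_{ij}=|x_i-y_j|^p,\qquad \OPT=\min_P\ip CP,\qquad W_p^p=\OPT/M .
\]
Potentials $(f,g)$ are feasible if the reduced costs
$S_{ij}=C_{ij}-f_i-g_j$ are nonnegative. Every plan satisfies
$\ip CP=\ip SP+\ip af+\ip bg$. The duality gap of $(f,g)$ is therefore
\begin{equation}\label{eq:gap}
 G=\OPT-\ip af-\ip bg=\min_P\ip SP .
\end{equation}

\subsection{Tame matrices}
\begin{definition}[Tame matrices]\label{def:tame}
A finite matrix $S$ with nonnegative entries is \emph{tame} if
$\rank S\leq5$, or if $S_{ij}=\ip{u_i}{v_j}$ with $u_i,v_j\in\R^6$ and
\begin{equation}\label{eq:quadrics}
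 q[u_i]=0,\qquad q^{-1}[v_j]=0\qquad\text{for all }i,j,
\end{equation}
for some symmetric matrix $q$ of signature $(4,2)$.
\end{definition}

Submatrices and positive multiples of a tame matrix are tame.

\textit{Quadratic cost.}
For $p=2$, the reduced cost is the inner product of
$(1,|x_i|^2-f_i,x_i)$ and $(|y_j|^2-g_j,1,-2y_j)$ in $\R^5$.
Feasible potentials thus give a tame matrix.

\textit{Euclidean cost.}
For $p=1$, we will use the matrix
\begin{equation}\label{eq:lorentz}
 |x_i-y_j|^2-(f_i+g_j)^2=\ip{u_i}{v_j},\qquad
 \begin{aligned}
 u_i&=(1,\ |x_i|^2-f_i^2,\ x_i,\ f_i),\\
 v_j&=(|y_j|^2-g_j^2,\ 1,\ -2y_j,\ -2g_j).
 \end{aligned}
\end{equation}
The form $q[(s,t,x,f)]=|x|^2-f^2-st$ has signature $(4,2)$, and
$q^{-1}[(s,t,x,f)]=|x|^2-f^2-4st$. Hence \eqref{eq:quadrics} holds, and
every nonnegative submatrix of \eqref{eq:lorentz} is tame.

The next lemma lets us rescale any submatrix to a bounded configuration.

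\begin{lemma}[Normalization]\label{lem:normal}
A tame matrix with entries at most one has a factorization
$S_{ij}=\ip{u_i}{v_j}$ in $\R^D$ with $|u_i|,|v_j|\leq3$, where either
$D=5$, or $D=6$ and \eqref{eq:quadrics} holds for some $q$ of signature
$(4,2)$.
\end{lemma}
\begin{proof}
Take a factorization in $\R^r$ with $r=\rank S$, using the one from
Definition \ref{def:tame} if $r=6$. Choose $r$ of the $u_i$ with largest
absolute determinant. Express all $u_i$ in this basis and all $v_j$ in the
dual basis. By Cramer's rule the coordinates of $u_i$ lie in $[-1,1]$.
The coordinates of $v_j$ are entries of $S$. The change of basis acts on
$q$ by congruence and preserves \eqref{eq:quadrics}. If $r<5$, append zeros.
\end{proof}

\section{Running-time guarantee}\label{sec:main}
\begin{theorem}[Transport in three dimensions]\label{thm:main}
For every $\eps>0$ there are deterministic algorithms with the following
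guarantees under Assumption \ref{ass:input}.
\begin{enumerate}
\item[(a)] For $p=2$, an optimal plan and optimal potentials are computed
in time $O(n^{1+\eps}\Delta^\eps\log^{O(1)}M)$.
\item[(b)] For $p=1$ and $0<\xi\leq1$, a plan with
$\ip CP/M\leq W_1+\xi$ is computed in time
$O(n^{1+\eps}(\Delta/\xi)^\eps\log^{O(1)}M)$.
\end{enumerate}
Both plans have integer entries. If $\Delta$, $M$ and $1/\xi$ are bounded
by a fixed polynomial in $n$, both tasks take time $O(n^{1+\eps})$ for
every $\eps>0$.
\end{theorem}

For unit masses the plans are perfect matchings. Planar inputs are
included as a special case.

\textit{Real coordinates.}
Rounding points of $[0,1]^3$ to a grid of spacing $\xi$ changes either
Wasserstein distance by $O(\xi)$, by the triangle inequality. Thus $W_1$
and $W_2$ between empirical measures in the unit cube can be computed to
accuracy $\xi$ in time $O(n^{1+\eps}\xi^{-\eps})$.

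The same construction applies to nearest-neighbor classification and
single-linkage clustering.

\begin{corollary}[Proximity problems]\label{cor:nn}
Under Assumption \ref{ass:input}, a nearest $y_j$ for every $x_i$, and a
Euclidean minimum spanning tree of the $n$ points, can be computed exactly
in time $O(n^{1+\eps}\Delta^\eps)$.
\end{corollary}

\section{Rectangle covers of tame matrices}\label{sec:cover}
\begin{theorem}[Rectangle cover]\label{thm:cover}
For every $\eps>0$ there are an integer $\kappa\geq2$ and a deterministic
algorithm with the following property. Let $S$ be a tame matrix with $N$
rows and columns in total, given as $S_{ij}=\ip{u_i}{v_j}$ with
$u_i,v_j\in\Z^6\cap[-K,K]^6$ and $K\geq2$. In time $O(NK^\eps)$, the
algorithm returns rectangles $R$ of total size $O(NK^\eps)$ and integer
levels $0\leq t_R\leq6K^2$ such that
\begin{equation}\label{eq:cover}
 S_{ij}\leq\min\{t_R:(i,j)\in R\}\leq\kappa S_{ij}
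 \qquad\text{for all }i,j.
\end{equation}
\end{theorem}

The construction lowers the level of a rectangle by a small factor while
increasing the total size by only a small power of that factor's inverse.
If this were impossible, normalized counterexamples would converge to a
measure on exact zeros. We first analyze such measures and then return to
finite matrices.

\subsection{Contact measures and an entropy criterion}
Let $D\in\{5,6\}$. A \emph{contact measure} is a compactly supported
probability measure $\pi$ on $\R^D\times\R^D$ such that
\begin{equation}\label{eq:contact}
 \ip uv=0\quad\pi\text{-almost surely},\qquad
 \ip uv\geq0\quad\text{for all }u\in U,\ v\in V,
\end{equation}
where $U$ and $V$ are the supports of its marginals. We call $\pi$
\emph{compressible} if, for every $\eps>0$, there are $c>0$ and
arbitrarily small $\delta>0$ for which some finite family of Borel
rectangles $A_l\times B_l$ has the following properties:
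\begin{itemize}
\item $|\ip uv|\leq\delta$ on each rectangle;
\item each point lies in at most $\delta^{-\eps}$ of the sets $A_l$ and
in at most $\delta^{-\eps}$ of the sets $B_l$;
\item the union of the rectangles has $\pi$-measure at least $c$.
\end{itemize}

For each $\eps$, it suffices to construct such families after
conditioning on an event of positive probability. We do this repeatedly
and keep the name $\pi$. We may also assume that $u$ and $v$ are unit
vectors. Indeed, if one of them vanishes with positive probability, a
single rectangle suffices. Otherwise we normalize both and pull the
rectangles back to $U\times V$, which changes $\delta$ by a bounded
factor. Universally measurable sets and maps that occur below are made
Borel by modification on null sets.

A \emph{label} is a Borel assignment of subspaces $u\mapsto T_u$ such that
$u\in T_u$ and $T_u\perp v$ almost surely. Let $Q_m(u)$ be the dyadic cube
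of side $2^{-m}$ in $\R^{D\times D}$ that contains $\Pi_{T_u}$.
Projectors in one cube are within $6\cdot2^{-m}$ in operator norm.
We write $\Ent$ for Shannon entropy in bits.

\begin{lemma}[Entropy criterion]\label{lem:entropy}
A contact measure on unit vectors is compressible in each of the following
cases, and also when the roles of $u$ and $v$ are exchanged.
\begin{enumerate}
\item[(a)] For every $\eps>0$, some conditioning of $\pi$ has a label with
$\Ent(Q_m(u)\mid v)\leq\eps m$ for infinitely many $m$.
\item[(b)] Some conditioning of $\pi$ has a label whose conditional law
given $v$ is almost surely carried by a countable set.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), work with the conditioned measure and define, for each cube $Q$,
\[
 A_Q=\{u:Q_m(u)=Q\},\qquad
 B_Q=\{v:\pi(Q_m(u)=Q\mid v)\geq2^{-2\eps m}\}.
\]
The sets $A_Q$ are disjoint, and each $v$ lies in at most $2^{2\eps m}$
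sets $B_Q$. Markov's inequality shows that the rectangles
$A_Q\times B_Q$ have total measure at least $1/2$. Discard null sets of
$u$ and $v$. If $u\in A_Q$ and $v\in B_Q$, there is then some $u'\in A_Q$
with $T_{u'}\perp v$, so
\[
 |\ip uv|=|\ip{(\Pi_{T_u}-\Pi_{T_{u'}})u}{v}|\leq6\cdot2^{-m}=:\delta .
\]
For large $m$ the overlap is at most $\delta^{-3\eps}$. Since $\eps$ is
arbitrary, $\pi$ is compressible.

For (b), choose $c>0$ such that, with positive probability, $T_u$ is an
atom of mass at least $c$ of its conditional law given $v$. After
conditioning on this event, $T_u$ has at most $1/c$ values given $v$.
The entropies are then bounded and (a) applies.
\end{proof}

\subsection{A three-point inequality}
Suppose that subspaces $E_u$ have been chosen so that, almost surely,
\begin{equation}\label{eq:spread}
 v\in E_u,\qquad
 \pi(v\in E\mid u)=0\quad\text{for every proper subspace }E\subset E_u .
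\end{equation}
This property survives conditioning. Let $F_u$ be the support of
$\pi(\cdot\mid u)$. For almost every $u$, the set $F_u$ is contained in
$V$, spans $E_u$, and is orthogonal to $u$.

Let $T_u$ be a two-dimensional subspace containing $u$. For a unit vector
$u'\neq u$ with $\ip u{u'}>0$, define $\zeta$ and
$\varphi(u,u')\in[0,\pi/2]$ by
\begin{equation}\label{eq:angle}
 \zeta=\frac{u'-\ip u{u'}u}{|u'-\ip u{u'}u|},\qquad
 \sin\varphi(u,u')=\dist(\zeta,T_u)=\|T_u-\spn(u,u')\| .
\end{equation}
The last equality holds because both planes contain $u$.

\begin{lemma}[Two-dimensional labels]\label{lem:three}
Let $\pi$ be a contact measure on unit vectors satisfying
\eqref{eq:spread}, and let $T_u$ be a two-dimensional label. Suppose there
are $c>0$ and a set $Z$ of full measure such that, whenever
$(u,v),(u',v)\in Z$ and $u\neq u'$, we have $\ip u{u'}\geq1/2$ and
\begin{align}
 c\sin\varphi(u,u')&\leq\|T_u-T_{u'}\|,\label{eq:hyp1}\\
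 c\dist(u',T_u)&\leq|\Pi_{E_u}u'|.\label{eq:hyp2}
\end{align}
Then $\pi$ is compressible.
\end{lemma}

We will show that, for fixed $u$ and a fixed range of angles, only a small
fraction of the vectors $v$ are also in contact with some $u'$ at an angle
in that range. Given $v$, the label therefore branches at few scales.

\begin{proof}
Fix $\eps>0$, an integer $h\geq236/\eps$, and set $\gamma=\eps/576$ and
$\Lambda=24\cdot2^h/c$. After removing null sets, $T_u\perp E_u$ and
$v\in F_u$ for every $(u,v)\in Z$.

\textit{Step 1: A class with nearly equal supports.}
By \eqref{eq:spread} and compactness of the unit sphere, for almost every
$u$,
\[
 \sup_{e\in E_u,\,|e|=1}\pi(|\ip ev|\leq s\mid u)\longrightarrow0
 \qquad\text{as }s\downarrow0 .
\]
Choose $s>0$ such that this supremum is at most $\gamma$ on a set of $u$
of positive measure, and put $\eta=cs/(2\Lambda)$. The compact subsets of
the sphere form a separable space in the Hausdorff metric. There is thus a
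subset $\mathcal U\subset U$ of positive measure on which, in addition,
any two sets $F_u$ are within Hausdorff distance $\eta$. Condition on
$u\in\mathcal U$ and restrict $Z$ accordingly. This leaves
$\pi(\cdot\mid u)$ unchanged.

\textit{Step 2: Contacts at a fixed angular scale.}
Fix $u\in\mathcal U$ and $\sigma>0$. Call $v$ \emph{exposed} if there is
$u'\neq u$ with $(u,v),(u',v)\in Z$ and
$\tan\varphi(u,u')\in[\sigma,\Lambda\sigma]$, and call such a $u'$ a
witness for $v$. We claim that the exposed vectors lie in a closed set of
$\pi(\cdot\mid u)$-measure at most $2\gamma$.

Let $\tau\in T_u$ be a unit vector orthogonal to $u$. Every witness can be
written as
\[
 \frac{u'}{\ip u{u'}}=u+r'(\pm\tau+z'),\qquad
 r'>0,\quad z'\perp T_u,\quad |z'|=\tan\varphi(u,u').
\]
By \eqref{eq:hyp2}, $|\Pi_{E_u}z'|\geq c\sigma$. Consider two witnesses
$u',u''$ with the same sign and $r'\leq r''$. With $\beta=r'/r''$,
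\begin{equation}\label{eq:three}
 \frac{u'}{\ip u{u'}}
 =(1-\beta)u+\beta\frac{u''}{\ip u{u''}}+r'(z'-z'').
\end{equation}
Pair this identity with $w\in F_{u'}$. The left side vanishes, and the
first two terms on the right are nonnegative by \eqref{eq:contact}. Hence
\[
 \ip{z'-z''}w\leq0\qquad\text{for all }w\in F_{u'} .
\]
Now suppose that $u''$ is a witness for $v$. Since $v$ is orthogonal to
$T_u$ and to $u''$, we have $\ip{z''}v=0$. Since $\ip{u'}v\geq0$, we have
$\ip{z'}v\geq0$. Taking $w\in F_{u'}$ within $\eta$ of $v$ gives
\begin{equation}\label{eq:slab}
 0\leq\ip{z'}v=\ip{z'-z''}v\leq\eta|z'-z''|\leq2\eta\Lambda\sigma=cs\sigma .
\end{equation}

Among all witnesses of the given sign, choose a sequence along which $r'$
tends to its infimum and $z'$ converges to some $z$. Take a constant
sequence if the infimum is attained. For each witness $u''$ of that sign,
$r'\leq r''$ eventually. Thus \eqref{eq:slab} gives $|\ip zv|\leq cs\sigma$
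for every $v$ with a witness of that sign. As $v\in E_u$ and
$|\Pi_{E_u}z|\geq c\sigma$, these vectors lie in a single slab
$\{|\ip ev|\leq s\}$ with $e\in E_u$ a unit vector. Step 1, applied to the
two signs, proves the claim.

\textit{Step 3: Entropy increments.}
Draw $(u,v)$ from $\pi$, and let $u'$ be a conditionally independent copy
of $u$ given $(v,Q_m(u))$. Then $(u',v)$ also has law $\pi$, and $u,u'$
are exchangeable. Consider the event
\[
 \mathcal E=\{\|T_u-T_{u'}\|>2^{-m-h}\}.
\]
On $\mathcal E$, the triangle inequality through $\spn(u,u')$ shows that
one of $\sin\varphi(u,u')$ and $\sin\varphi(u',u)$ is at least
$\sigma:=2^{-m-h-1}$. Both are at most $6\cdot2^{-m}/c$ by
\eqref{eq:hyp1}. For large $m$, one of the two tangents therefore lies in
$[\sigma,12\cdot2^{-m}/c]=[\sigma,\Lambda\sigma]$. Step 2 and
exchangeability give $\mathbb P(\mathcal E)\leq4\gamma$.

Outside $\mathcal E$, the cube $Q_{m+h}(u)$ is one of at most $3^{36}$
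cubes determined by $u'$. On $\mathcal E$, it is one of at most $2^{36h}$
subcubes of $Q_m(u)$. Using conditional independence and revealing the
indicator of $\mathcal E$, we obtain
\begin{align*}
 \Ent(Q_{m+h}(u)\mid Q_m(u),v)
 &=\Ent(Q_{m+h}(u)\mid Q_m(u),v,u')\\
 &\leq1+36\log_23+144\gamma h\leq\eps h/2 .
\end{align*}
Summing along an arithmetic progression of step $h$ gives
$\Ent(Q_m(u)\mid v)\leq\eps m$ for infinitely many $m$.
Lemma \ref{lem:entropy}(a) completes the proof.
\end{proof}

\subsection{Compressibility in ranks five and six}
The two quadrics in \eqref{eq:quadrics} can degenerate under rescaling.
The limiting condition is the existence of symmetric matrices $q,q^*$ of
norm one and a number $\lambda\geq0$ such that
\begin{equation}\label{eq:limitq}
 \begin{gathered}
 q[u]=0\text{ on }U,\qquad q^*[v]=0\text{ on }V,\qquad qq^*=\lambda I,\\
 q\text{ and }q^*\text{ have signature }(4,2)\text{ if }\lambda>0 .
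 \end{gathered}
\end{equation}

\begin{proposition}[Compressibility]\label{prop:limit}
Every contact measure with $D=5$ is compressible. So is every contact
measure with $D=6$ that satisfies \eqref{eq:limitq}.
\end{proposition}
\begin{proof}
We may assume that $u$ and $v$ are unit vectors.

\textit{Step 1: Dimensions of the conditional laws.}
Let $k$ be the least integer for which some Borel assignment of
$k$-dimensional subspaces $E_u$ has $\pi(v\in E_u)>0$. The choice
$E_u=u^\perp$ shows that $1\leq k\leq D-1$. Condition on $v\in E_u$.
Then \eqref{eq:spread} holds. Otherwise the Jankov--von Neumann selection
theorem \citep[Theorem 18.1]{kechris1995} would provide a measurable
choice of $(k-1)$-dimensional subspaces of positive conditional measure,
on a set of $u$ of positive measure. This contradicts minimality.
Repeating the construction with the roles exchanged gives subspaces
$E_v^*\ni u$ of dimension $k^*$ with the analogous property.
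Steps 2--4 apply equally to $k$ and to $k^*$.

\textit{Step 2: The case $k\leq2$.}
Define the label $T_v=(U\cap v^\perp)^\perp$. If $k=1$, it is determined by
$u$. If $k=2$, at most two unit vectors lie on the relative boundary of
the convex cone generated by $F_u$. By \eqref{eq:spread}, $v$ is almost
surely in the relative interior of this cone. Any $u'\in U$ orthogonal to
$v$ is nonnegative on the cone, and hence vanishes on $E_u$. Therefore
$U\cap v^\perp=U\cap E_u^\perp$, and $T_v$ is again determined by $u$.
Lemma \ref{lem:entropy}(b) applies.

\textit{Step 3: The case $k=D-1$.}
The hyperplane $E_u=u^\perp$ supports the closed convex cone generated by
$V$ and is spanned by the corresponding face. A closed convex cone in
$\R^D$ has at most countably many faces of dimension $D-1$. Indeed, if it
has an interior, the relative interiors of these faces are disjoint open
subsets of its boundary, and otherwise it has at most one such face.
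The label $T_u=E_u^\perp$ thus takes countably many values, and
Lemma \ref{lem:entropy}(b) applies.

\textit{Step 4: The case $k=D-2$.}
Take $T_u=E_u^\perp$, so that \eqref{eq:hyp2} holds with $c=1$.
For some $c_1>0$, we may condition on the set of $u$ for which $F_u$
contains vectors $w_1,\ldots,w_k$ forming a matrix with least singular
value at least $c_1$. Condition further so that any two $u$ have inner
product at least $1/2$ and any two $F_u$ are within Hausdorff distance
$\eta_1=c_1/(4k)$.

Given $u\neq u'$, choose such vectors $w_l\in F_u$, and choose
$w_l'\in F_{u'}$ within $\eta_1$ of them. The $w_l'$ form a basis of
$E_{u'}$ with least singular value at least $c_1/2$. Let $w=\sum_lw_l$.
The vector $\Pi_{E_{u'}}w$ is within $k\eta_1=c_1/4$ of $\sum_lw_l'$, so
its coordinates in this basis are positive. The vector $\zeta$ in
\eqref{eq:angle} is nonnegative on $F_u$ and nonpositive on $F_{u'}$.
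Consequently,
\[
 c_1\sin\varphi(u,u')=c_1|\Pi_{E_u}\zeta|
 \leq\sum_l\ip\zeta{w_l}
 \leq\ip\zeta{w-\Pi_{E_{u'}}w}
 \leq k\|T_u-T_{u'}\| .
\]
This verifies \eqref{eq:hyp1}, and Lemma \ref{lem:three} applies.
The proof for $D=5$ is complete. For $D=6$, only $k=k^*=3$ remains.

\textit{Step 5: Degenerate quadrics.}
If $v$ lies in a fixed hyperplane with positive probability, condition on
that event and project $u$ onto the hyperplane. Inner products are
unchanged, so the result for $D=5$ applies. The same holds with the roles
exchanged. We may therefore assume that both marginals vanish on
hyperplanes. The zeros of a nonzero quadratic form of rank at most two lie
in a union of two hyperplanes. Hence $q$ and $q^*$ have rank at least three.

Suppose that $q^*$ vanishes identically on $E_u$ with positive
probability, and condition on this event. A form of signature $(4,2)$
cannot vanish on a three-dimensional subspace, so $\lambda=0$. Then
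$qq^*=0$, and both ranks equal three. The form $q^*$ is nondegenerate on
the three-dimensional quotient $\R^6/\ker q^*$, where it cannot vanish on
a plane. Since $v\notin\ker q^*$ almost surely,
\[
 H:=E_u+\ker q^*=\R v+\ker q^*
\]
is a four-dimensional subspace determined by $u$ and also by $v$.
If $u\perp H$ with positive probability, apply
Lemma \ref{lem:entropy}(b) to the label $T_v=H$. Otherwise
$E_u=H\cap u^\perp$ is spanned by a three-dimensional face of the closed
convex cone generated by $V\cap H$. As in Step 3, the label $E_u^\perp$
has countably many values given $v$, and the same lemma applies.
The case in which $q$ vanishes on $E_v^*$ is symmetric.

\textit{Step 6: Two families of conics.}
We may now assume that $q^*|_{E_u}$ and $q|_{E_v^*}$ are almost surely
nonzero. The conditional laws are carried by their zero sets and vanish on
proper subspaces. Both restricted forms are therefore nondegenerate.
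In particular $qu\neq0$. For every $w\in E_u$,
$w^\top q^*(qu)=\lambda\ip wu=0$, so nondegeneracy gives $qu\notin E_u$.
It follows that
\[
 T_u=(E_u+\R qu)^\perp
\]
is a two-dimensional label.

Given $v$, the vector $u$ has an atomless law on the smooth curve
$\{u\in E_v^*:|u|=1,\ q[u]=0\}$. All but countably many points of a closed
subset of this curve are limits of that subset from both sides. Almost
surely, $u$ is such a point of the support of $\pi(\cdot\mid v)$.
Each $w\in F_u$ is nonnegative on this support and vanishes at $u$, so its
derivative along the curve vanishes at $u$. Thus $E_u$ is orthogonal to the
tangent plane $E_v^*\cap(qu)^\perp$. Comparing dimensions gives
\begin{equation}\label{eq:tangent}
 T_u=E_v^*\cap(qu)^\perp\qquad\text{almost surely}.
\end{equation}

Let $\bar q=\Pi_{E_v^*}q$, viewed as an operator on $E_v^*$, and let
$e=\bar qu/|\bar qu|$ be the unit normal to $T_u$ in $E_v^*$.
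If $\Pi_{E_u}e=0$ with positive probability, then $E_u^\perp=E_v^*$ on that
event, and Lemma \ref{lem:entropy}(b) applies to the label $E_u^\perp$.
Otherwise, for some $c_2>0$, condition so that $|\Pi_{E_u}e|\geq c_2$, the
least singular value of $\bar q$ is at least $c_2$, and any two $u$ have
inner product at least $1/2$.

Let $(u,v)$ and $(u',v)$ satisfy all these conditions, with $u\neq u'$.
The component of $u'$ orthogonal to $T_u$ is a multiple of $e$, which gives
\eqref{eq:hyp2}. Write $u'=\alpha u+s\zeta$ with $\alpha\geq1/2$ and
$s=|u\wedge u'|$. The equations $q[u]=q[u']=0$ imply
$2\alpha\ip{\bar qu}\zeta=-s\,q[\zeta]$. Hence, by \eqref{eq:tangent},
\[
 \sin\varphi(u,u')=|\ip e\zeta|\leq\frac s{c_2},\qquad
 \|T_u-T_{u'}\|=\frac{|\bar qu\wedge\bar qu'|}{|\bar qu|\,|\bar qu'|}
 \geq c_2^2s .
\]
Thus \eqref{eq:hyp1} holds with $c=c_2^3$, and Lemma \ref{lem:three}
finishes the proof.
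\end{proof}

\subsection{From contact measures to finite matrices}
For a set $\Gamma$ of positions in a matrix, let $\deg_\Gamma(A)$ count the
positions whose row lies in $A$. We use the same notation for a set of
columns.

\begin{lemma}[Uniform density step]\label{lem:density}
For every $\eps>0$ there is a rational $\delta_0\in(0,1/2]$ with the
following property. Let $S$ be tame with entries at most one, and let
$\Gamma$ be a nonempty set of positions where $S\leq\delta_0$. Then there
are $\delta\in[\delta_0,1/2]$ and a rectangle $A\times B$ on which
$S\leq\delta$ and
\[
 |\Gamma\cap(A\times B)|\geq
 \delta^\eps\{\deg_\Gamma(A)+\deg_\Gamma(B)\}>0 .
\]
\end{lemma}
\begin{proof}
Suppose that $(S_m,\Gamma_m)$ is a counterexample for $\delta_0=1/m$, for
every $m\geq2$. Factor $S_m$ as in Lemma \ref{lem:normal}. Let $\pi_m$ be
the law of $(u_i,v_j)$ for a uniform position $(i,j)\in\Gamma_m$, with
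marginals $\mu_m,\nu_m$. Along a subsequence, $D$ is constant and $\pi_m$
converges weakly to a measure $\pi$ with marginals $\mu,\nu$.
We have $\ip uv=0$ almost surely under $\pi$. The measures
$\mu_m\otimes\nu_m$ are carried by the closed set $\{\ip uv\geq0\}$, and so
is their limit $\mu\otimes\nu$. Thus $\pi$ is a contact measure. If $D=6$,
pass to a further subsequence along which $q_m/\|q_m\|$ and
$q_m^{-1}/\|q_m^{-1}\|$ converge. Their limits satisfy \eqref{eq:limitq}.

Apply Proposition \ref{prop:limit} with exponent $\eps/2$. For a fixed
$c>0$ and arbitrarily small $\delta$, it gives rectangles on which
$|\ip uv|\leq\delta/2$, with
\[
 \sum_l\pi(A_l\times B_l)\geq c,\qquad
 \sum_l\{\mu(A_l)+\nu(B_l)\}\leq2(\delta/2)^{-\eps/2}.
\]
For sufficiently small $\delta\leq1/2$, one of them satisfies
\begin{equation}\label{eq:strict}
 \pi(A\times B)>\delta^\eps\{\mu(A)+\nu(B)\}.
\end{equation}
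By inner regularity we may take $A$ and $B$ compact. Choose open
neighborhoods $A',B'$ so small that $|\ip uv|\leq\delta$ on $A'\times B'$
and \eqref{eq:strict} remains true with their closures on the right.
The portmanteau theorem then gives
$\pi_m(A'\times B')>\delta^\eps\{\mu_m(A')+\nu_m(B')\}$ for large $m$.
Once $1/m\leq\delta$, this contradicts the choice of $(S_m,\Gamma_m)$.
\end{proof}

\begin{lemma}[Weighted cover of small entries]\label{lem:weighted}
Let $\eps,\delta_0$ be as in Lemma \ref{lem:density}, and let
$0<\theta<1$. Let $S$ be tame with entries at most one, and give its rows
and columns positive weights of total $N$. Any nonempty set $\Gamma$ of
positions where $S\leq\delta_0\theta$ is covered by rectangles on which
$S\leq\theta$ and whose sides have total weight at most
\[
 (\delta_0\theta)^{-\eps}(1+\log|\Gamma|)\,N .
\]
\end{lemma}
\begin{proof}
Define the density of a rectangle as the number of its positions in
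$\Gamma$ divided by the total weight of its two sides. The full matrix has
density $\varrho_0=|\Gamma|/N$.

Suppose that a rectangle has entries at most $t>\theta$ and density at
least $t^\eps\varrho_0$. Pass to a subrectangle of maximal density
$\varrho$. Within it, the degree of each row or column is at least
$\varrho$ times its weight, since otherwise deleting it would increase the
density. Apply Lemma \ref{lem:density} to this submatrix divided by $t$.
We obtain a rectangle with entries at most $\delta t$ and density at least
$\delta^\eps\varrho\geq(\delta t)^\eps\varrho_0$. Starting from $t=1$, the
iteration ends with $\delta_0\theta<t\leq\theta$. It yields a rectangle
with $S\leq\theta$ and density at least $(\delta_0\theta)^\eps|\Gamma|/N$.

Remove the covered positions from $\Gamma$ and repeat. A step that covers
$b$ of $m$ remaining positions uses weight at most
$(\delta_0\theta)^{-\eps}Nb/m$. As in the greedy analysis of
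\citet{chvatal1979}, the ratios $b/m$ sum to at most $1+\log|\Gamma|$.
\end{proof}

\subsection{Multiscale construction of the cover}
\begin{proof}[Proof of Theorem \ref{thm:cover}]
Take $\delta_0$ from Lemma \ref{lem:density}. Fix a rational
$\theta\leq1/4$ so small that, with $\omega=\delta_0\theta/36$,
\begin{equation}\label{eq:theta}
 (\delta_0\theta)^{-\eps}\{1+12\log(5/\omega)\}\leq(2\theta)^{-2\eps}.
\end{equation}
We build a tree of rectangles, each with a level that bounds its entries.
The root is the full matrix at level $6K^2$. Rectangles of level less than
one are leaves. A rectangle of size $N'$ and level $t\geq1$ is processed as
follows.

\textit{Step 1: Bounded coordinates.}
Let $r\leq6$ be the rank of the submatrix. Gaussian elimination on the
given factors finds a nonsingular $r\times r$ minor with $O(N')$ arithmetic
operations. Express every row in terms of the $r$ selected rows. If a
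coefficient exceeds two in absolute value, exchange the corresponding
rows. This at least doubles the absolute determinant of the minor, which
is an integer bounded by $K^{O(1)}$. After $O(\log K)$ exchanges we have
\[
 S_{ij}/t=\ip{u_i'}{v_j'},\qquad u_i'\in[-2,2]^r,\quad v_j'\in[0,1]^r .
\]
This is the barycentric spanner construction of \citet{awerbuch2004}.

\textit{Step 2: An instance of constant size.}
Group the $u_i'$, and separately the $v_j'$, by grid cells of side
$\omega$. Choose one member of each group as its representative, and weight
it by the size of the group. Replacing a row and a column by their
representatives changes $S/t$ by at most $18\omega=\delta_0\theta/2$.
The representatives define a submatrix, which is therefore tame. It has at
most $(5/\omega)^{12}$ positions.

Let $\Gamma$ consist of those positions where $S/t\leq\delta_0\theta$.
By exhaustive search, find a minimum-weight cover of $\Gamma$ by rectangles
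of representatives with $S/t\leq\theta$. The number of candidate covers
depends only on $\eps$. Expand each representative to its group, and let
the resulting rectangles be the children, at level $2\theta t$. This level
bounds their entries. By Lemma \ref{lem:weighted} and \eqref{eq:theta},
their total size is at most $(2\theta)^{-2\eps}N'$. A position that belongs
to no child satisfies
\begin{equation}\label{eq:left}
 S_{ij}\geq\delta_0\theta t/2 .
\end{equation}

\textit{Step 3: Accuracy and total size.}
Return all rectangles of the tree, with levels rounded down. Since $S$ is
integral, the rounded levels still bound the entries. Follow a position
down the tree until it reaches a level below one or belongs to no child.
In the first case the rounded level is zero, and in the second case
\eqref{eq:left} holds. This proves \eqref{eq:cover} with
$\kappa=\lceil2/(\delta_0\theta)\rceil$.

At depth $m$ the level is $6K^2(2\theta)^m\geq2\theta$ and the total size
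is at most $N(2\theta)^{-2\eps m}$. Summing over depths gives
$O(NK^{4\eps})$. All coordinates are rational numbers with $O(\log K)$
bits, so the time exceeds the size by a factor $\log^{O(1)}K$.
Replacing $\eps$ by $\eps/5$ proves the theorem.
\end{proof}

\section{Surrogate costs, sparse flows, and dual refinement}\label{sec:flow}
We convert a cover into an integer lower approximation of the reduced
costs. Transport for this approximation is a flow problem on a sparse
network, and its dual solution improves the current potentials.
Throughout this section, $\iota=0$ for $p=2$ and $\iota=1$ for $p=1$.

\subsection{Integer surrogates for the reduced costs}
\begin{lemma}[Surrogate costs]\label{lem:surrogate}
For every $\eps>0$ there is an integer $\kappa\geq2$ with the following
property. Suppose that the coordinates and the feasible potentials are
integers bounded by $K\geq2$ in absolute value, and that the coordinates
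are even if $p=1$. In time $O(n^{1+\eps}K^\eps)$ one can list rectangles
$R$ with integer costs $0\leq c_R\leq K^{O(1)}$ such that
$\widetilde S_{ij}=\min\{c_R:(i,j)\in R\}$ satisfies
\begin{equation}\label{eq:surrogate}
 \widetilde S_{ij}\leq S_{ij}\leq\kappa(\widetilde S_{ij}+\iota)
 \qquad\text{for all }i,j .
\end{equation}
\end{lemma}
\begin{proof}
All factors below are bounded by $O(K^2)$. We use Theorem \ref{thm:cover}
with exponent $\eps/3$ and denote its approximation factor by $\kappa_0$.
For $p=2$, apply it to $S$ and set $\kappa=\kappa_0$ and
$c_R=\lceil t_R/\kappa\rceil$. Integrality of $S$ gives
\eqref{eq:surrogate}.

For $p=1$, write $\rho_{ij}=|x_i-y_j|$ and $h_{ij}=f_i+g_j$, so that
$S=\rho-h$. We first separate distance scales, in the manner of
\citet{callahan1995}. If $x_i\neq y_j$, let $r$ be the largest power of two
for which the dyadic cubes of side $r$ containing the two points have
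disjoint closures. Then $r\geq1$, because the coordinates are even, and
\[
 r\leq\rho_{ij}\leq4\sqrt3\,r\leq7r .
\]
Pairs with the same two cubes form a rectangle, and each cube is paired
with $O(1)$ others. Pairs of points at one common location form a
rectangle with $r=0$, on which $h\leq0$.

Within each rectangle with $r\geq1$, sort the numbers $f_i$ and $-g_j$
together and split recursively at the median. Pairs separated by a split
form two rectangles, with $h\geq0$ on one and $h\leq0$ on the other.
We obtain a partition of $I\times J$ in which each index belongs to
$O(\log n\log K)$ rectangles.

On a rectangle with $h\leq0$,
\[
 \sqrt{r^2+h^2}\leq S\leq8\sqrt{r^2+h^2}.
\]
The matrix $r^2+h^2$ is nonnegative and has rank at most three. Cover it,
and replace each level $t_R$ by $8\sqrt{t_R}$. On a rectangle with
$h\geq0$ and $r\geq1$, feasibility gives $h\leq\rho$, so
\[
 \frac{\rho^2-h^2}{14r}\leq S=\frac{\rho^2-h^2}{\rho+h}
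 \leq\frac{\rho^2-h^2}{r}.
\]
The matrix $\rho^2-h^2$ is tame by \eqref{eq:lorentz}. Cover it, and
replace each level $t_R$ by $t_R/r$. In both cases, the least new level at
$(i,j)$ lies between $S_{ij}$ and $\kappa S_{ij}$, where
$\kappa=14\kappa_0$. Dividing the new levels by $\kappa$ and rounding down
gives \eqref{eq:surrogate}.
\end{proof}

\subsection{Transport on a sparse network}
We use Theorem 1.1 of \citet{brand2023}. On a directed graph with $m$ arcs,
integer demands and capacities bounded by $U_0$, and integer costs bounded
by $C_0$ in absolute value, it computes an exact minimum-cost flow
deterministically in time $m^{1+o(1)}\log U_0\log C_0$. As usual for
integer data, the flow may be taken integral.

Create one vertex for each $i$, each $j$, and each rectangle $R=A\times B$
of Lemma \ref{lem:surrogate}. Add arcs $i\to R$ of cost $c_R$ for $i\in A$
and arcs $R\to j$ of cost zero for $j\in B$. Give $i$ supply $a_i$ and $j$
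demand $b_j$. The network is acyclic, so capacities equal to $M$ impose no
restriction. The cheapest route from $i$ to $j$ costs $\widetilde S_{ij}$.
The optimal flow therefore has cost
\[
 \widetilde G=\min_P\ip{\widetilde S}P .
\]
Pairing inflow with outflow greedily at each $R$ gives, in linear time, an
integral plan $\widetilde P$ that attains this minimum.

A second flow computation recovers potentials. Form the residual graph of
the uncapacitated problem, which has no negative cycle, and add a root
with zero-cost arcs to all vertices. Ignoring residual capacities, send one
unit from the root to every vertex at minimum cost. Capacities equal to the
number of vertices do not change the optimal value. The distances
$d(\cdot)$ from the root solve the dual of this problem, so every arc with
positive flow is tight for them. Every vertex is reachable from the root
along such arcs, and a graph search yields all distances. The integers
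$f_i'=-d(i)$ and $g_j'=d(j)$ satisfy
\begin{equation}\label{eq:dual}
 f_i'+g_j'\leq\widetilde S_{ij},\qquad
 \ip a{f'}+\ip b{g'}=\widetilde G .
\end{equation}
The equality holds because each arc used by the first flow occurs in both
directions in the residual graph, and is therefore tight.

\subsection{Proof of the running-time guarantee}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:surrogate} with a sufficiently small constant multiple
of $\eps$, and let $\kappa$ be its constant. For $p=1$, first multiply all
coordinates by the least even integer $L\geq\kappa(\kappa+2)/\xi$.
Let $\bar C$ be an integer upper bound on the costs, of order $\Delta^2$
for $p=2$ and of order $L\Delta$ for $p=1$. Start from $f=g=0$, so that the
gap is at most $M\bar C$.

In each round, construct $\widetilde S$, compute $\widetilde P,f',g'$, and
replace $(f,g)$ by $(f+f',g+g')$. These potentials are feasible by
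\eqref{eq:surrogate} and \eqref{eq:dual}. To keep them bounded, shift $f$
and $g$ by opposite constants so that $\max_if_i=0$. Feasibility then gives
$g_j\leq\bar C$. Replace $g_j$ by $\max\{g_j,0\}$ and $f_i$ by
$\max\{f_i,-\bar C\}$. Both operations preserve feasibility and do not
decrease the dual value. The potentials are now integers bounded by
$\bar C$ in absolute value.

By \eqref{eq:gap} and \eqref{eq:surrogate},
$G/\kappa-\iota M\leq\widetilde G\leq G$. The new gap is at most
$G-\widetilde G\leq(1-1/\kappa)G+\iota M$. After $m$ rounds,
\[
 G\leq(1-1/\kappa)^mM\bar C+\iota\kappa M .
\]
The plan computed in the next round satisfies
\[
 \ip C{\widetilde P}-\OPT\leq\ip S{\widetilde P}
 \leq\kappa(\widetilde G+\iota M)\leq\kappa(G+\iota M).
\]
Take $m=\lceil\kappa\log(2M\bar C)\rceil$. For $p=2$, the gap is a
nonnegative integer smaller than one. It is therefore zero, and the plan
and potentials are optimal. For $p=1$, the excess cost is at most
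$\kappa(\kappa+2)M$ in the scaled coordinates, and hence at most $\xi M$ in
the original ones.

Each round uses one call to Lemma \ref{lem:surrogate}, with $K=O(\bar C)$,
and two flow computations on graphs whose size is proportional to its
output. Multiplying by the number of rounds gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nn}]
Take $p=2$, keep $g=0$, and start from $f=0$. In each round, add to $f_i$
the least cost $c_R$ of a rectangle containing row $i$, which equals
$\min_j\widetilde S_{ij}$. By \eqref{eq:surrogate}, feasibility is preserved
and the integer $\min_jS_{ij}$ is multiplied by at most $1-1/\kappa$.
It vanishes after $O(\log\Delta)$ rounds. In the next cover, row $i$ lies
in a rectangle of cost zero, and any column of that rectangle is a nearest
neighbor.

For the spanning tree, use the $O(\log n)$ phases of Bor\r{u}vka's
algorithm. A phase requires, for each point, a nearest point in another
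component. For each bit of the component labels, compute nearest neighbors
between the two classes defined by that bit, and keep the best answer for
each point. This uses $O(\log^2n)$ calls in total.
\end{proof}

\section{Obstructions in dimension four}\label{sec:four}
Quadratic reduced costs in $\R^4$ have rank up to six and need not satisfy
\eqref{eq:quadrics}. They can encode incidences in the plane. For a point
$z=(s,t)$ and a line $\ell=\{t=ms+c\}$, set
\[
 x(z)=(t,st,s^2,s),\qquad y(\ell)=(2c,2m,-m^2,-2mc).
\]
Expansion gives
\begin{equation}\label{eq:veronese}
 \Sigma(z,\ell):=(t-ms-c)^2=t^2+c^2-\ip{x(z)}{y(\ell)} .
\end{equation}
Thus $2\Sigma$ is the reduced cost of $|x(z)-y(\ell)|^2$ for suitable
feasible potentials. \citet{erickson1999} uses a squaring map of this kind
to prove lower bounds for halfspace emptiness.

\subsection{Failure of the cover theorem}
Take the points of $\{1,\ldots,k\}\times\{1,\ldots,2k^2\}$ and the lines
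with integers $1\leq m\leq k$ and $1\leq c\leq k^2$. The matrix $\Sigma$
has $N=3k^3$ rows and columns and $k^4$ zeros. In any cover satisfying
\eqref{eq:cover}, each zero lies in a rectangle of level zero. Two distinct
points lie on at most one line, so one side of such a rectangle is a
singleton. The total size is therefore at least $k^4=\Omega(N^{4/3})$,
whatever the value of $\kappa$.

\subsection{Reduction from Hopcroft's problem}
Hopcroft's problem asks whether any of $n$ given points in the plane lies
on any of $n$ given lines. It can be solved in time $O(n^{4/3})$
\citep{chan2022}. We know of no almost-linear algorithm, even for
polynomially bounded integer inputs.

\begin{theorem}[Hardness in dimension four]\label{thm:four}
Let $\alpha>1$. Suppose that optimal plans for the quadratic cost in $\R^4$
can be computed in time $O(n^\alpha)$ whenever coordinates and masses are
polynomially bounded integers. Then Hopcroft's problem with polynomially
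bounded integer coordinates and coefficients can be solved in time
$O(n^\alpha)$.
\end{theorem}
\begin{proof}
Vertical lines are handled by sorting. By repeating inputs, assume that
there are $n\geq2$ points $z_i$ and $n$ nonvertical lines $\ell_j$.
Translate so that every point has $s\geq1$, and let the integer
$R=n^{O(1)}$ bound all coordinates and coefficients. The intercept $c_j$ of
$\ell_j$ is rational with $|c_j|\leq R$. Let $\ell_j'$ be the line through
$o_j=(0,c_j)$ and $o=(1,R+1)$. It has height at least $R+1$ for $s\geq1$,
so it contains no input point. Every nonzero value of $\Sigma$ between an
input point and one of the $2n$ lines is at least $R^{-2}$.

Give each $z_i$ mass one, each $o_j$ mass $n$, and $o$ mass $n^2-n$.
Give each line mass $n$. Send every $z_i$ to a line minimizing
$\Sigma(z_i,\cdot)$, and suppose that $\ell_j$ and $\ell_j'$ receive $k_j$
and $k_j'$ units. This assignment extends to a plan at no further cost:
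$o_j$ sends $n-k_j$ units to $\ell_j$ and $k_j$ units to $\ell_j'$, while
$o$ sends $n-k_j-k_j'$ units to $\ell_j'$. The optimal $\Sigma$-cost is thus
$\sum_i\min_\ell\Sigma(z_i,\ell)$. If some $z_i$ lies on an input line,
every plan with excess cost below $R^{-2}$ sends positive mass from $z_i$
to such a line.

By \eqref{eq:veronese}, the excess quadratic cost of a plan for the lifted
points is twice its excess $\Sigma$-cost. The lifted coordinates and the
total mass are polynomially bounded. Rounding to a sufficiently fine
inverse-polynomial grid changes the cost of every plan by less than
$R^{-2}$. Solve the rounded instance exactly after rescaling it to
integers. The resulting plan has excess $\Sigma$-cost below $R^{-2}$, and
scanning its support decides whether there is an incidence.
\end{proof}

\section{Related work}\label{sec:related}
Earlier work falls into three groups: exact geometric algorithms,
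approximation schemes, and compressed representations of geometric
bipartite graphs.

\citet{vaidya1989} accelerates primal--dual matching with weighted
nearest-neighbor structures. \citet{sharathkumar2012} combine such
structures with the cost scaling of \citet{gabow1989}. For unit masses,
their running time is $n^{3/2}\Phi(n)$ up to logarithmic factors, where
$\Phi(n)$ is the time per query or update. For squared distances in $\R^3$,
the structure of \citet{agarwal1995} has amortized
$\Phi(n)=n^{1/3+\eps}$. \citet{raghvendra2025} obtain subquadratically many
queries for instances arising from server problems and for randomly
partitioned point sets. \citet{jacobs2026} compute $W_2$ exactly on a
regular grid with $L^d$ points in time $L^{d+1+o(1)}$, by applying
almost-linear flow to the layered network of \citet{auricchio2018}.
For $d=3$, Theorem \ref{thm:main} improves this to $O(L^{3+\eps})$ and does
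not require the points to fill the grid.

For the Euclidean cost, \citet{foxlu2023} give a deterministic
approximation scheme that is nearly linear in $n$ and does not depend on
the spread of the points. Their bound is preferable at constant accuracy,
whereas ours remains almost linear at inverse-polynomial accuracy.
\citet{rohatgi2019} gives conditional quadratic lower bounds for
high-precision earth mover's distance when the dimension grows with $n$.
Table \ref{tab:compare} collects the upper bounds in dimension three.

\begin{table}[!ht]
\caption{Running times in $\R^3$ for polynomially bounded integer data,
omitting logarithmic factors.}
\label{tab:compare}
\centering
\begin{tabularx}{\linewidth}{@{}p{0.37\linewidth}p{0.14\linewidth}X@{}}
\toprule
Result & Time & Guarantee\\
\midrule
\citet{brand2023}, complete graph & $n^{2+o(1)}$ & Exact $W_2$, high-precision $W_1$\\
\citet{sharathkumar2012} with \citet{agarwal1995} & $n^{11/6+\eps}$ & Exact $W_2$, unit masses\\
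\citet{jacobs2026} & $n^{4/3+o(1)}$ & Exact $W_2$, full regular grid\\
\citet{foxlu2023} & $n\,\xi^{-5}$ & $W_1$ with relative error $\xi$\\
Theorem \ref{thm:main}(a) & $n^{1+\eps}$ & Exact $W_2$\\
Theorem \ref{thm:main}(b) & $n^{1+\eps}\xi^{-\eps}$ & $W_1$ with additive error $\xi$\\
\bottomrule
\end{tabularx}
\end{table}

Replacing a complete bipartite subgraph by a star goes back to
\citet{feder1995}. \citet{cabello2024} combine geometric biclique covers
with almost-linear maximum flow for unweighted and bottleneck matching.
Repeatedly solving an approximation of the reduced problem is also a
familiar principle, used in cost scaling and in the shortest-path algorithm
of \citet{klein1997}. The new ingredient here is the size of the cover.

Classical range searching gives the exponent $4/3$ for problems of rank
five, including closest pairs and spanning trees in $\R^3$
\citep{aesw1991}. Those algorithms allow arbitrary real coordinates,
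whereas Corollary \ref{cor:nn} depends on the grid size. The related
question of how many vertex--facet incidences a four-dimensional polytope
can have is studied by \citet{eppstein2003}. For softmax attention,
\citet{huang2026} match the range-searching bounds for maximum inner
product and obtain near-linear time in head dimensions two and three.
The slack matrices in those cases have rank at most four.
Finally, the summation of dyadic entropy increments in
Lemma \ref{lem:three} is a standard device in fractal geometry
\citep{hochman2012}.

\section{Conclusion and discussion}
Nonnegativity and low rank force the reduced costs of three-dimensional
transport to have concise approximations at every scale. Combined with
sparse minimum-cost flow, this gives exact $W_2$ plans and high-precision
$W_1$ plans in time $O(n^{1+\eps})$ for polynomially bounded data.
For the quadratic cost, the structural theorem fails in the next dimension,
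where the problem also becomes as hard as point--line incidence detection.

Several questions remain. We do not know whether the factor $\Delta^\eps$
can be replaced by a power of $\log\Delta$. A quantitative form of
Lemma \ref{lem:density} would be a first step and would also make the
constants explicit. Our hardness result concerns only the quadratic cost,
so the complexity of high-precision $W_1$ in dimension four is open as well.

\end{document}
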